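# Unit-Vector Gain Design for Polytopic Plants with Saturating Actuators Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a polytopic plant $\dot\sigma=B\,\mathrm{sat}(u)$ admits a gain $K$ for which $u=K\sigma/\|\sigma\|$ is robustly finite-time stabilizing. We prove that no algorithm decides this from the rational vertices, for certain fixed, large numbers of states, inputs and vertices. More precisely, the finite positive uncertainty margins of this design problem, for rational data, are exactly the positive left-computable reals. Without saturation, the problem is decidable and these margins are algebraic. Undecidability also holds for saturated linear state feedback of polytopic linear plants, when the region of attraction must contain the unit ball.

## I. Introduction

Unit vector control (UVC) is a standard way to enforce a multivariable sliding mode when the input matrix is uncertain. Linear matrix inequalities (LMIs) for choosing its gain were proposed in [2] for polytopic plants, and in [1] for polytopic plants with saturating actuators. Like most designs for saturated systems [3], they are offered as sufficient conditions. When they are infeasible, the designer does not learn whether a gain exists.

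Without saturation, this can be settled in principle. The loop is finite-time stable exactly when $BK$ is Hurwitz [4], so quantifier elimination [5] decides whether a robust gain exists. The known obstacles to linear gain design are NP-hardness [6]–[8] and the lack of convex reformulations [9]. Neither excludes an exact algorithm.

Undecidability is known for the stability *analysis* of discrete-time saturated systems [10] and of polynomial vector fields [11], [12], and for uniform stability of switched linear systems [13]. These results do not settle gain *design*. A designer may avoid every gain whose loop is hard to analyze, for instance by avoiding saturation. A reduction must therefore control all real gains, using only a convex set of constant input matrices.

This paper gives such a reduction. Its contributions are the following:

- The design problem posed in [1] is undecidable in a fixed dimension. This holds for a family of over-actuated plants that differ in one entry and are all stabilized by one bounded nonlinear law.
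- The finite positive margins of rational instances are characterized, and the achievable reaching time is shown to have no computable bound.
- Robust stabilization of the unit ball by saturated linear state feedback is also undecidable in a fixed dimension.

The proof has two ingredients. First, suitable vertices force every stabilizing gain to lie near a prescribed affine family, with parameters that satisfy prescribed polynomial inequalities. Second, clipping an oscillation creates odd harmonics, and a lightly damped absorber stabilizes the oscillation only when tuned to one of them. Stabilizing gains must then encode integer solutions of a Diophantine equation.

Detecting integers through oscillation goes back to Richardson [15]. The closest recent work is [12], which encodes Diophantine equations in Fourier coefficients for an analysis problem. We also borrow determinantal representations [16], the tuned absorber [17], and Lyapunov cross terms of the kind used in hypocoercivity [18].

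**Outline.** Section II states the design problems. Section III contains the construction and the proofs. Section IV gives two examples, and Section V concludes.

**Notation.** $\mathbb N$ is the set of positive integers, $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb S$ is the unit sphere of $\mathbb R^n$. The subscript $(\ell)$ selects an entry or a row. The map $\mathrm{sat}$ clips each entry to $[-1,1]$. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$. A real number is *left-computable* if the rationals below it form a recursively enumerable set.

## II. Problem Formulation

Consider the loop
$$\dot\sigma=B\,\mathrm{sat}(K\sigma/\|\sigma\|),\qquad \sigma\in\mathbb R^n,\quad K\in\mathbb R^{m\times n},\tag{1}$$
where $B$ is constant and belongs to a polytope $\mathcal B$. Solutions are classical outside the origin and are stopped when they reach it.

**Problem 1** ([1]). Find $K$ such that, for every $B\in\mathcal B$, the origin of (1) is Lyapunov stable and all nearby solutions reach it in finite time.

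We also consider the usual regional problem for linear feedback.

**Problem 2.** Given a polytope of constant pairs $(A,B)$, find $K$ such that, for every pair, the origin of $\dot\sigma=A\sigma+B\,\mathrm{sat}(K\sigma)$ is asymptotically stable and attracts the closed unit ball.

Put $\theta=\sigma/\|\sigma\|$. Both loops have the polar form
$$\theta'=f-g\theta,\qquad(\log\|\sigma\|)'=g:=\theta^\top f,\qquad f=A\theta+B\,\frac{\mathrm{sat}(rK\theta)}{r}.\tag{2}$$
In Problem 1, $A=0$, $r\equiv1$, and the prime refers to the time $\tau$ with $d\tau=dt/\|\sigma\|$. In Problem 2, $\tau=t$ and $r=\|\sigma\|$, so $r'=rg$.

If $K$ solves Problem 1, homogeneity implies that every solution tends to zero as $\tau\to\infty$. Hence, for every $B\in\mathcal B$:

- **(F1)** $B\,\mathrm{sat}(K\theta)\ne0$ on $\mathbb S$.
- **(F2)** If $B\,\mathrm{sat}(K\theta)=M\theta$ on $\mathbb S$, then $M$ is Hurwitz.

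For rational matrices $B_1,\dots,B_N,E$, define the nested polytopes
$$\mathcal B_s=\mathrm{co}\{B_1,\dots,B_N,\;B_N+sE\},\qquad s\ge0.\tag{3}$$
Their *margin* is the supremum of the $s$ for which Problem 1 is solvable.

## III. Main Results

### A. Preliminary results

We use the Davis–Putnam–Robinson–Matiyasevich theorem [14]: every recursively enumerable subset of $\mathbb N^2$ is the projection onto $(z_1,z_2)$ of $\{z\in\mathbb N^k:D(z)=0\}$, for some $k\ge2$ and some integer polynomial $D$.

**Lemma 1** (Adapted from [16]). *Let $q(p)$ be a nonzero rational polynomial with $q(0)=0$. For all large $n$ and any coordinate vector $e\in\mathbb R^n$, there is a rational affine matrix function $L(p)$ with $L(0)=I-ee^\top$ and $\det L(p)=q(p)$.*

*Proof.* Index coordinates $y_{\mathfrak m}$ by the monomials $\mathfrak m$ of degree less than $\deg q$, with $e$ corresponding to the monomial $1$. For $\mathfrak m\ne1$, write $\mathfrak m=\nu\mathfrak m'$ with $\nu$ a variable, and take the row $y_{\mathfrak m}-\nu y_{\mathfrak m'}$. Write $q=\sum l_{\mathfrak m}\mathfrak m$ with linear forms $l_{\mathfrak m}(p)$, and take $\sum l_{\mathfrak m}y_{\mathfrak m}$ as the remaining row. The block of nonconstant monomials is unit triangular, and its Schur complement is $q$. Pad with an identity block. ∎

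We next introduce the resonator that detects integers. Split $\theta=(\zeta,w,y)$, where $\zeta=\xi_1+i\xi_2$ and $w=\xi_3+i\xi_4$ collect four real coordinates. For $h>0$ and $0<r\le2$, put
$$d=h^3,\qquad\mu=h^{14},\qquad\Gamma(\eta)=\frac{\mathrm{sat}(2r\xi_1+rh\eta)-\mathrm{sat}(2r\xi_1)}{rh}.$$
Let $f$ be the field
$$\begin{aligned}f_\zeta&=(i+\mu^2)\zeta-(1+i)\Gamma(\mu\xi_3)-20\,\Gamma(\mu^2\xi_1),\\ f_w&=(i\omega-d)w+\Gamma(\mu(\xi_1+\xi_2)),\\ f_y&=-y/h,\end{aligned}\tag{4}$$
plus a locally Lipschitz perturbation $\Delta(\theta,r)$ with $\|\Delta\|\le h\mu^2$.

**Lemma 2.** *Let $h$ be below an absolute constant and $1\le\omega\le3h^{-1/2}$. Consider $\theta'=f-g\theta$, $g=\theta^\top f$, with either $r\equiv1$ or $r'=rg$.*

*(i) If $\omega\ge3$ is an odd integer, there is a $C^1$ function $W(\theta,r)$ with $\|W\|_{C^1}=O(h^5)$ and $g+W'\le-\mu^2/4$.*

*(ii) Suppose $\omega$ is at distance at least $h$ from the odd integers. Then $\mathcal T=\{|w|\le2\mu/d,\ \|y\|\le\mu^2\}$ is forward invariant while $r\le2$. Every solution starting in $\mathcal T$ with $r=1$ satisfies $\int_0^Tg>0$, where $T=h^{-7}$.*

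*Proof.* All constants in this proof are absolute. Write
$$\Gamma(\mu\xi_3)=\chi_1\mu\xi_3,\qquad\Gamma(\mu(\xi_1+\xi_2))=\chi_2\mu(\xi_1+\xi_2),\qquad\Gamma(\mu^2\xi_1)=\chi_3\mu^2\xi_1.$$
Here $\chi_l\in[0,1]$, and all three equal the indicator of $2r|\xi_1|<1$ whenever $\big|2r|\xi_1|-1\big|>\mu$. With $Q=d|w|^2+\|y\|^2/h$,
$$g=\mu^2(|\zeta|^2-20\chi_3\xi_1^2)-Q+\mu(\chi_2-\chi_1)(\xi_1+\xi_2)\xi_3+O(h\mu^2).\tag{5}$$
The third term has modulus at most $Q/4+2\mu^2|\chi_2-\chi_1|/d$. In particular, $g=O(Q+\mu^2/d)$.

Let $\phi=\arg\zeta$. For a fixed $r_0\in(0,2]$, let $\chi(\phi)$ be the indicator of $2r_0|\cos\phi|<1$, and put
$$H(\phi)=\chi(\phi)(\cos\phi+\sin\phi),\qquad\beta=\arcsin\min\{1,1/(2r_0)\}\ge1/4.$$
Direct integration gives
$$b(\beta):=\langle1-20\chi\cos^2\phi\rangle=1-\tfrac{10}{\pi}(2\beta-\sin2\beta).$$
Thus $b\le1$, $b(\pi/6)>0.4$, and $b(\beta)<-0.8$ for $\beta\ge\pi/4$.

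*Part (i).* Let $J=\langle H\exp(-i\omega\phi)\rangle$. The integrand is $\pi$-periodic. Integrating over $|\phi-\pi/2|<\beta$ gives
$$\pi^2|J|^2=2\,\frac{\sin^2((\omega-1)\beta)}{(\omega-1)^2}+2\,\frac{\sin^2((\omega+1)\beta)}{(\omega+1)^2}\ge\frac{\sin^22\beta}{(\omega+1)^2}.$$
For $\beta\le\pi/4$, this makes $|J|/h$ at least a constant times $h^{-1/2}$. Consequently, for every $r_0$,
$$b(\beta)-|J|/h\le-0.8.\tag{6}$$

Choose $|c|=1$ with $cJ=|J|$, and set $W_1=-h^{13}\,\mathrm{Re}(cw\bar\zeta^{\,\omega})$. The two rotation terms cancel in the derivative of $w\bar\zeta^{\,\omega}$, so
$$W_1'=-\frac{\mu^2}{h}\chi_2(\xi_1+\xi_2)\,\mathrm{Re}(c\bar\zeta^{\,\omega})+h^{13}\,O\big(d|w|+\omega(\mu^2+\mu|w|^2+|g|)\big).$$
By Young's inequality, the term $O(h^{13}d|w|)$ is at most $Q/4+O(h\mu^2)$. The other error terms, and also $h^4|g|$, are $O(hQ+h\mu^2)$. Therefore
$$g+h^4|g|+W_1'\le-Q/3+\mu^2\Theta,\tag{7}$$
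where, for a constant $C$,
$$\Theta=|\zeta|^2-20\chi_3\xi_1^2-h^{-1}\chi_2(\xi_1+\xi_2)\,\mathrm{Re}(c\bar\zeta^{\,\omega})+\frac{2|\chi_2-\chi_1|}{d}+Ch=O(1/d).$$

Restrict $r$ to $|r-r_0|\le h^8$, and call $1-|\zeta|^2\le h^8$ the inner region. There, all $\chi_l$ equal $\chi(\phi)$ unless $\big|2r_0|\cos\phi|-1\big|\le7h^8$. These exceptional phases form finitely many intervals of total length $O(h^4)$. At all other phases,
$$\Theta=1-20\chi\cos^2\phi-h^{-1}H\,\mathrm{Re}(c\exp(-i\omega\phi))+O(h).$$
Since $h^4/d=h$, (6) provides a continuous periodic $\Psi=O(1/d)$ such that $\langle\Psi\rangle\le-1/2$ and $\Theta\le\Psi(\phi)$ throughout the inner region.

Let $\Phi=O(1/d)$ be a periodic primitive of $\langle\Psi\rangle-\Psi$. Set $W_2=\mu^2\psi(|\zeta|)\Phi(\phi)$, where $\psi$ is a fixed smooth function equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. We claim that
$$g+h^4|g|+(W_1+W_2)'\le-\mu^2/4.\tag{8}$$
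In the inner region, $\phi'=1+O(\mu)$, so (7) bounds the left side by $\mu^2(-1/2+O(\mu/d))$. Outside it, $Q\ge h^{11}$, whereas $\mu^2\Theta$ and $W_2'$ are $O(h^{24})$. This proves (8).

Finally, combine the functions $W_1+W_2$ for different $r_0$ by a partition of unity in $r$, with mesh $h^8$, bounded overlap and derivatives $O(h^{-8})$. Each function is $O(h^{13})$ and has $C^1$ norm $O(h^{12})$. The combined function $W$ thus has $\|W\|_{C^1}=O(h^5)$ and $|r\partial_rW|\le h^4$. The term $h^4|g|$ in (8) absorbs $r'\partial_rW$.

*Part (ii).* On $\mathcal T$ we have $g=O(\mu^2/d)$ and
$$|w|'\le-(d+g)|w|+\sqrt2\mu+h\mu^2,\qquad\|y\|'\le-(1/h+g)\|y\|+h\mu^2.$$
These bounds are negative on the respective boundaries, which proves invariance.

On $[0,T]$ we have $r=1+O(h^{18})$, $|\zeta|=1+O(h^{22})$ and $\phi'=1+O(\mu^2/d)$. Take $r_0=1$, so that $\beta=\pi/6$. Then $\chi_l=\chi(\phi)$ except on phases of measure $O(\mu)$ per period. Hence
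$$\frac{dw}{d\phi}=(i\omega-d)w+\mu H(\phi)+\mathrm{err}(\phi),$$
where $\int|\mathrm{err}|=O(\mu^2)$ over any interval of length at most $\pi$.

Now $H(\phi+\pi)=-H(\phi)$ and $|1+\exp((i\omega-d)\pi)|\ge2h-\pi d\ge h$. The equation without the error therefore has a solution with $w(\phi+\pi)=-w(\phi)$, of size $O(\mu/h)$. Variation of constants gives
$$|w|=O\big(\mu/h+(\mu/d)\exp(-d(\phi-\phi(0)))\big).$$
Thus $\int_0^TQ=O(Td\mu^2/h^2+\mu^2/d^2)=O(h\mu^2T)$. The third term of (5) contributes $O(\mu^3T/d)$. Integrating (5) yields
$$\int_0^Tg=\mu^2T\,\big(b(\pi/6)+O(h)\big)>0.\qquad∎$$

### B. Construction of the uncertain plant

Fix a left-computable $s_\star>0$. Let $D(z_1,\dots,z_k)$ represent the recursively enumerable set $\{(z_1,z_2)\in\mathbb N^2:z_1/z_2<s_\star\}$, and let $\delta\in\mathbb N$ bound its degree. Introduce the parameters
$$p=(\gamma,h,a_1,a_2,a_3,p_1,\dots,p_k),$$
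and let $\nu$ denote a generic entry of $p$. Let $\mathcal Q$ be the following list of polynomials, all vanishing at $p=0$:
$$\begin{gathered}h^{62}\pm(a_1-h^4),\qquad h^{62}\pm(a_2-h^{15}),\qquad h^{62}\pm(a_3-h^{29}),\\ 2p_j-h,\qquad h^{2\delta-1}-p_j^{2\delta}\qquad(1\le j\le k),\\ h^\delta\big(1\pm2D(p_1/h,\dots,p_k/h)\big),\\ q_0=p_1-h,\qquad q_s=p_1-sp_2-h.\end{gathered}\tag{9}$$

**States.** Reserve coordinates 1 and 2, a group of four further coordinates for each $j\le k$, and a further coordinate vector $e_q$ for each $q\in\mathcal Q$. Only $q_0$ and $q_s$ share their vector. Take $n$ large enough that Lemma 1 gives
$$L^q(p)=I-e_qe_q^\top+\sum_\nu\nu L^q_\nu,\qquad\det L^q(p)=q(p)-\gamma.$$
For $q=q_0,q_s$, use the diagonal matrix $I+(q-\gamma-1)e_qe_q^\top$.

**Inputs.** Define the nominal gain $K(p)=K(0)+\sum_\nu\nu K_\nu$ by listing the entries of $u=K(p)\theta$:

- a block $u^0=\theta/2$;
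- a block $u^\nu=\nu\theta$ for each entry $\nu$ of $p$;
- two reference inputs, $2\theta_{(1)}$ and $2\theta_{(2)}$;
- for each group $j$, with coordinates $\xi_1,\dots,\xi_4$, four gate inputs
$$(u^{j,0},u^{j,1},u^{j,2},u^{j,3})=\big(2\xi_1,\ 2\xi_1+a_2\xi_3,\ 2\xi_1+a_2(\xi_1+\xi_2),\ 2\xi_1+a_3\xi_1\big).$$

The applied input $v=\mathrm{sat}(u)$ is partitioned in the same way.

**Probes.** Choose a finite set $\mathcal E$ of rational unit vectors, each within $1/8$ of the first or the second coordinate vector. Require that, in each of these two caps, the matrices $ee^\top$ span the symmetric matrices. This is possible because rational points are dense in $\mathbb S$.

For $e\in\mathcal E$, one reference entry of $K(0)e$ is at least $7/4$. Call it the *clipped channel* of $e$. All other entries have modulus at most $1/2$. Define the linear forms $\lambda_e(v)=2e^\top v^0$ and $\nu_e(v)=e^\top v^\nu$, and the residuals
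$$R_{e,\ell}(v)=\begin{cases}v_{(\ell)}-\lambda_e(v),&\ell\text{ the clipped channel},\\ v_{(\ell)}-2K(0)_{(\ell)}v^0-\sum_\nu\nu_e(v)(K_\nu e)_{(\ell)},&\text{otherwise.}\end{cases}$$
Put $\rho=\|(I-ee^\top)\theta\|$. There is a constant $C_0$ such that, for small $p$ and all $\theta\in\mathbb S$,
$$\big|R_{e,\ell}(\mathrm{sat}(K(p)\theta))\big|\le C_0(\rho^2+\|p\|\rho).\tag{10}$$
Indeed, near $e$ the residual equals either $1-e^\top\theta$ or $\sum_\nu\nu\,(K_\nu(I-ee^\top)\theta)_{(\ell)}$. It is odd in $\theta$, and away from $\pm e$ the number $\rho$ is bounded below. Fix an integer $\Lambda\ge C_0+2$.

**Planes.** Choose finitely many rational skew-symmetric matrices $S$ of rank two that span the skew-symmetric matrices. Require their ranges to meet each other, the group subspaces, and the lines through the vectors $e\in\mathcal E$ and $e_q$ only at zero. Since $n\ge6$, successive generic small perturbations of the coordinate planes achieve this. Let $\Pi$ be the orthogonal projection onto the range of $S$.

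**Vertices.** Let $\epsilon>0$ be rational. We specify each vertex by the linear map $v\mapsto Bv$, taking all indices and both signs.

- **(V1)** $-2v^0$.
- **(V2)** $-2\Lambda(I-ee^\top)v^0+e\,(\pm\nu_e(v)-\epsilon\lambda_e(v))$.
- **(V3)** $-2\Lambda(I-ee^\top)v^0+e\,(\pm R_{e,\ell}(v)-\epsilon\gamma_e(v))$.
- **(V4)** $2(\pm S-I+\Pi)v^0-v^\gamma$.
- **(V5)** $-2(I-e_qe_q^\top)v^0-\sum_\nu L^q_\nu v^\nu$.
- **(V6)** For each group $j$, the sum of $-v^\gamma$ and the vector whose $(\zeta,w,y)$ components relative to that group are
$$\begin{aligned}&i\,v^h_\zeta+v^{a_3}_\zeta-(1+i)(v^{j,1}-v^{j,0})-20(v^{j,3}-v^{j,0}),\\&i\,(v^h_w+2v^{p_j}_w)-v^{a_1}_w+(v^{j,2}-v^{j,0}),\\&-2v^0_y.\end{aligned}$$

Let $B_N$ be the vertex (V5) of $q_0$. The vertex of $q=q_s$ is $B_N+sE$, where $Ev=e_qe_q^\top v^{p_2}$. All other vertices are rational and independent of $s$. The polytope therefore has the form (3), and $E$ has a single nonzero entry.

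**Lemma 3.** *Let $\epsilon$ be sufficiently small and $0\le s\le s_\star$. If a real gain $K$ solves Problem 1 for $\mathcal B_s$, there is $p=O(\epsilon)$ with $\gamma>0$ such that*
$$K=K(p)+O(\sqrt\gamma),\qquad q(p)>\gamma/2\quad\text{for all }q\in\mathcal Q.\tag{11}$$
*The constants are independent of $\epsilon$, $s$ and $K$.*

*Proof.* Write the block $u^0$ of $K\theta$ as $G\theta/2$. By (V1) and (F1), $G$ is invertible. Put $\tilde K=KG^{-1}$.

*Step 1: the probes determine $\tilde K$.* Fix $e\in\mathcal E$. Move $u^0$ from zero along $e$ until an entry has modulus one, and then send that entry to infinity with its sign. After the start, $\mathrm{sat}(u^0)$ is a positive multiple of $e$, while $\|2G^{-1}u^0\|$ passes from zero to infinity. Hence there is $\theta\in\mathbb S$ for which $v=\mathrm{sat}(K\theta)$ satisfies $2v^0=\lambda e$ with $\lambda>0$.

At this $\theta$, (V1) gives the velocity $-\lambda e$. Each vertex (V2) or (V3) of $e$ also gives a multiple of $e$. That multiple must be negative, since otherwise a convex combination would violate (F1). Thus
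$$|\nu_e(v)|<\epsilon\lambda,\qquad|R_{e,\ell}(v)|<\epsilon\gamma_e(v)<\epsilon^2\lambda.\tag{12}$$
The clipped channel gives $\lambda<1/(1-\epsilon^2)$. Every other channel then has $|v_{(\ell)}|\le\lambda(1/2+O(\epsilon))<1$, so it is unsaturated. In particular, $G\theta=\lambda e$ and $K\theta=\lambda\tilde Ke$.

Let $p(e)$ have the entries $\nu_e(v)/\lambda$. Then $p(e)=O(\epsilon)$, $\gamma(e)>0$, and
$$\big|(\tilde K-K(p(e)))_{(\ell)}\,e\big|<\epsilon\gamma(e)\tag{13}$$
for every $\ell$ other than the clipped channel. Choose $p$ to be a vector $p(e)$ with largest $\gamma(e)$.

A matrix having all $e\in\mathcal E$ as eigenvectors is scalar. Otherwise $\mathcal E$ would lie in the union of two hyperplanes, and a nonzero quadratic form would vanish on it. So the kernel of the fixed linear map $M\mapsto((I-ee^\top)Me)_{e\in\mathcal E}$ consists of the scalar matrices.

By (13), each block $\tilde K^\nu$ is therefore within $O(\epsilon\gamma)$ of a scalar matrix. This gives $p(e)=p+O(\epsilon\gamma)$ for all $e$. For every row, (13) holds on a spanning set of probes, and hence
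$$\tilde K=K(p)+O(\epsilon\gamma).\tag{14}$$

*Step 2: $G$ is nearly orthogonal.* In the clipped channel of $e$, (14) gives $(K\theta)_{(\ell)}\ge3\lambda/2$. By (12), this channel must saturate. Thus $v_{(\ell)}=1$ and $|1/\lambda-1|<\epsilon\gamma$. Since $\|G^{-1}e\|=1/\lambda$ and the $ee^\top$ span the symmetric matrices,
$$G^{-\top}G^{-1}=I+O(\gamma).\tag{15}$$
It follows that the blocks $u^0$ and $u^\nu$ never saturate. So (F2) applies to (V1), (V4), (V5) and their convex combinations. In particular, $-G$ is Hurwitz.

*Step 3: $G$ is nearly the identity.* Combining the two vertices (V4) of $S$ shows that
$$M=(\eta S-I+\Pi-\tilde K^\gamma)G$$
is Hurwitz for $\eta=\pm\sqrt\gamma$. We have $\tilde K^\gamma=O(\gamma)$ and
$$(\eta S-I+\Pi)^{-1}=-\frac{S}{\eta\|S\|^2}-I+\Pi.$$
Therefore $M^{-1}=-G^{-1}S/(\eta\|S\|^2)+O(1)$. Its trace is negative for both signs of $\eta$, so $\mathrm{tr}(G^{-1}S)=O(\sqrt\gamma)$.

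The matrices $S$ span, which gives $G^{-1}-G^{-\top}=O(\sqrt\gamma)$. By (15), $(G-I)(G+I)=O(\sqrt\gamma)$. The matrix $G$ is bounded, and $|\det(G+I)|\ge1$ because $-G$ is Hurwitz. Hence $G=I+O(\sqrt\gamma)$, and (14) gives the first claim of (11).

*Step 4: the inequalities.* The loop matrix of (V5) is $-(L^q(p)+O(\epsilon\gamma))G$. It is Hurwitz and $\det G>0$, so $q(p)-\gamma+O(\epsilon\gamma)>0$. This gives the second claim. ∎

### C. Solvability of the design problem

**Theorem 1.** *For every left-computable $s_\star>0$ there is a rational family (3), in which $E$ has one nonzero entry, with the following properties.*

*(a) If $0\le s<s_\star$, a rational gain solves Problem 1. For this gain there is a positive definite function $V$, homogeneous of degree one and $C^1$ outside the origin, with $\dot V\le-1$ there for all $B\in\mathcal B_s$.*

*(b) If $s\ge s_\star$, no real gain solves Problem 1.*

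*(c) There are a Lipschitz map $\kappa:\mathbb S\to[-1,1]^m$ and $c_0>0$ such that $u=\kappa(\sigma/\|\sigma\|)$ gives $d\|\sigma\|/dt\le-c_0$ for all $\sigma\neq0$, $s\ge0$ and $B\in\mathcal B_s$.*

Part (a) also covers time-varying $B$, while (b) uses only constant $B$. The threshold is therefore the same for both kinds of uncertainty.

*Proof.* Use the plant above. Fix $\epsilon$ small enough for Lemma 3 and for the next paragraphs, in which $h=O(\epsilon)$.

*Part (b).* Suppose $K$ solves Problem 1 for some $s\le s_\star$. Take $p$ from Lemma 3. By (9) and (11), $h>0$ and $\gamma<2h^{62}$, and $a_1,a_2,a_3$ are within $h^{62}$ of $hd,h\mu,h\mu^2$. The numbers $x_j=p_j/h$ satisfy
$$1/2<x_j<h^{-1/(2\delta)},\qquad|D(x)|<1/2,\qquad x_1-sx_2>1.\tag{16}$$

Divide the field of the $j$th vertex (V6) by $h$, which only rescales time. Since $\mathrm{sat}$ is 1-Lipschitz, (11) shows that the result is (4) with $\omega=2x_j+1$, up to a perturbation $O(h^{30})$. For small $h$, this is at most $h\mu^2=h^{29}$.

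If $\omega$ were at distance at least $h$ from the odd integers, Lemma 2(ii) would give a solution whose norm increases along the times $T,2T,\dots$. This is impossible. Thus each $x_j$ is within $h/2$ of an integer $z_j\ge1$.

By (16), the gradient of $D$ is $O(h^{-1/2})$ between $x$ and $z$. Hence $|D(z)|<1/2+O(h^{1/2})<1$. Also $z_1-sz_2>1-(1+s_\star)h>0$. We have proved
$$D(z)=0,\qquad z_1/z_2>s,\qquad\max_jz_j\le2h^{-1/2}.\tag{17}$$
Since $D(z)=0$ implies $z_1/z_2<s_\star$, the value $s=s_\star$ is excluded. Larger values are excluded because the polytopes are nested.

*Part (a).* Choose a fraction in $(s,s_\star)$ and scale its numerator and denominator until $z_1-sz_2>1$. Complete this pair to a zero $z\in\mathbb N^k$ of $D$. For small rational $h>0$, take $K=K(p)$ with
$$p=(h^{2\delta+62},\,h,\,h^4,\,h^{15},\,h^{29},\,hz_1,\dots,hz_k).$$
Then $q(p)>\gamma$ for all $q\in\mathcal Q$.

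As $h\to0$, the field of each vertex converges uniformly, and its function $g$ tends to some $g^0\le0$:

| Vertex | Limit $g^0$ | Zero set $Z\subset\mathbb S$ |
|---|---|---|
| (V1) | $-1$ | empty |
| (V2) | $-\Lambda\rho^2-\epsilon(e^\top\theta)^2$ | empty |
| (V3) | at most $-2\rho^2$, by (10) | $\{\pm e\}$ |
| (V4) | $-\lVert(I-\Pi)\theta\rVert^2$ | unit circle in the range of $S$ |
| (V5) | $-1+(e_q^\top\theta)^2$ | $\{\pm e_q\}$ |
| (V6) | $-\lVert y\rVert^2$ | unit sphere of the group |

Any two zero sets are equal or disjoint. For each nonempty $Z$, we construct a function $W_Z$ on a neighborhood of $Z$ that does not depend on $h$. Its $C^1$ norm will tend to zero. For small $h$, it will make $g+W_Z'$ uniformly negative there, for every vertex with zero set $Z$.

- **(V3).** On $\rho<1/2$, (10) gives $g\le C_0\|p\|\rho-\epsilon\gamma/2$ and $\Lambda+g\ge1$. Moreover, $(\rho^2)'=-2(\Lambda+g)\rho^2$. For $W_Z=C_0\|p\|\sqrt{\rho^2+\gamma^2}$ we obtain $W_Z'\le-C_0\|p\|(\rho-\gamma)$. Thus $g+W_Z'\le\gamma(C_0\|p\|-\epsilon/2)<0$.
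- **(V4).** Here $g\le-\gamma$, so take $W_Z=0$.
- **(V5).** The zero eigenvalue of $L^q(0)$ is simple. Hence there are matrices $P\to I$ for which $PL^q(p)P^{-1}$ splits into a scalar block and a block tending to the identity. The scalar is positive because $\det L^q(p)>0$. With $W_Z=\log\|P\theta\|$, we get $g+W_Z'=(\log\|P\sigma\|)'<0$. For both $q_0$ and $q_s$, take $P=I$.
- **(V6).** After division by $h$, apply Lemma 2(i) with $\omega=2z_j+1$ and $\Delta=-\gamma\theta/h$.

Choose fixed smooth cutoffs $\psi_Z$, equal to one near $Z$, with disjoint supports inside these neighborhoods. Put $W=\sum_Z\psi_ZW_Z$.

For a given vertex, $W=W_Z$ on a fixed open neighborhood of its zero set. Outside that neighborhood, $g^0$ has a negative upper bound and $g+W'\to g^0$ uniformly. For small $h$, therefore, $g+W'\le-c_1<0$ at every vertex. This expression is linear in $B$, so the bound holds on $\mathcal B_s$.

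Finally, $V=\|\sigma\|\exp W$ satisfies $\dot V=(g+W')\exp W$ in the original time. A constant multiple of $V$ has the required properties.

*Part (c).* Start from $v=\mathrm{sat}(K(0)\theta)$ and replace its block $v^\gamma$ by $\eta\psi(\theta)\theta$. Here $\psi$ is smooth, equals $-1$ on the zero sets of (V5), and equals $1$ on the other zero sets.

For each vertex, $\theta^\top Bv=g^0+\eta g^1$ with $g^1$ continuous. On the zero set of $g^0$, we have $g^1=-\epsilon$ for (V3) and $g^1=-1$ for (V4)–(V6). For (V5), this uses $e_q^\top L^q_\gamma e_q=\partial_\gamma\det L^q(0)=-1$. By compactness, $\theta^\top Bv\le-c_0$ for a small $\eta>0$. The bound is independent of $s$, because $v^{p_2}=0$ gives $Ev=0$. ∎

### D. Margins and guaranteed reaching time

**Corollary 1.**

*(i) For some fixed numbers of states, inputs and vertices, no algorithm decides from rational vertices whether Problem 1 is solvable. This holds already within one family from Theorem 1.*

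*(ii) For that family, no total computable $F:\mathbb Q\to\mathbb N$ has the following property: whenever $s$ is rational and Problem 1 is solvable for $\mathcal B_s$, some solution has reaching time at most $F(s)$ on the unit ball for all $B\in\mathcal B_s$.*

*(iii) A positive real number is the margin of a rational family (3) if and only if it is left-computable.*

*Proof.* (i) Take $s_\star=\sum_{j\in\mathcal H}4^{-j}$, where $\mathcal H\subset\mathbb N$ is the halting set. This number is left-computable. A decision procedure would decide $s<s_\star$ for rational $s\ge0$. Bisection would then approximate $s_\star$ to any accuracy and determine $\mathcal H$.

(ii) Let $K$ solve Problem 1, and take $p$ and $z$ as in the proof of (17). At the midpoint of a pair (V4), the loop matrix is $M=(-I+\Pi-\tilde K^\gamma)G$, so $1/\|M^{-1}\|=O(\gamma)$. The reaching time from $\sigma_0$ is
$$\int_0^\infty\|\exp(M\tau)\sigma_0\|\,d\tau\ge\|M^{-1}\sigma_0\|.$$
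Since $\gamma<2h^{62}$ and $\epsilon$ is small, its maximum on the unit ball exceeds $2h^{-1/2}\ge\max_jz_j$. Given $F$, we could thus decide $s<s_\star$ by searching $\{1,\dots,F(s)\}^k$ for a zero of $D$ with $z_1/z_2>s$.

(iii) Theorem 1 gives one direction. For the other, we first show that $K$ solves Problem 1 exactly when, for some integer $T$, all solutions starting on $\mathbb S$ have norm less than one at $\tau=T$, for all $B\in\mathcal B$.

This condition gives exponential decay in $\tau$, by compactness and homogeneity. Stability follows, and the reaching time $\int_0^\infty\|\sigma\|\,d\tau$ is finite. Conversely, if $K$ solves Problem 1, each of these solutions has norm less than $1/2$ at some time. Compactness of $\mathcal B\times\mathbb S$ bounds these times, and iteration gives uniform exponential decay.

The condition is open in $K$. When it holds for rational data, a fine enough numerical integration with Gronwall error bounds certifies it, since the system in time $\tau$ has an explicit Lipschitz constant. Enumerating rational gains, horizons and meshes thus enumerates the solvable rational instances. Their supremum in $s$, if finite, is left-computable. ∎

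If saturation is removed, or the rows of $K$ must have norm at most one, then $K$ solves the problem exactly when $BK$ is Hurwitz for all $B\in\mathcal B$. By quantifier elimination [5], solvability is then decidable and every finite margin is algebraic.

Quantifier elimination also decides the feasibility of linear and polynomial matrix inequalities. By Corollary 1, no finite system of such inequalities, with rational coefficients computed from the vertices, is necessary and sufficient for Problem 1 in general.

### E. Saturated linear state feedback

**Theorem 2.** *For every left-computable $s_\star>0$ there are rational pairs $(A_l,B_l)$, $l\le N$, and a rational matrix $E$ with one nonzero entry such that, for $s\ge0$, Problem 2 is solvable for*
$$\mathrm{co}\{(A_1,B_1),\dots,(A_N,B_N),(A_N,B_N+sE)\}$$
*if and only if $s<s_\star$. Hence Problem 2 is undecidable for some fixed numbers of states, inputs and vertices.*

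*Proof.* In Section III-B, delete the block $u^0$, the two reference inputs, and the vertices (V3) belonging to these channels. Replace $2v^0$ by $\sigma$ everywhere. Each remaining vertex becomes a pair $(A,B)$.

For $r\le2$ and small $p$, no entry of $rK(p)\theta$ saturates near a probe, since $|2r\xi_1|\le1/2$ at the probes. Thus (10) holds uniformly in $r$ for the normalized input $\mathrm{sat}(rK(p)\theta)/r$. Choose $C_0$, $\Lambda$ and $\epsilon$ accordingly.

Let $s<s_\star$. All estimates in the proof of Theorem 1(a) are uniform in $r\in(0,2]$, and Lemma 2(i) allows $r'=rg$. We obtain $W(\theta,r)$ with $|W|<1/4$ and $g+W'\le-c_1$. The function $\|\sigma\|\exp W$ decays exponentially while $\|\sigma\|\le2$. Solutions from the unit ball keep norm at most $\exp(1/2)<2$, so Problem 2 is solved.

Conversely, let $K$ solve Problem 2 for $s=s_\star$. The loop is linear near zero, so every $A+BK$ is Hurwitz. The argument of Step 1 in Lemma 3, applied at $\sigma=\lambda e$ with $\lambda>0$ small, gives (12)–(14) with $G=I$ and $\tilde K=K$. Step 4 then gives (11). As before, (16) holds and each vertex (V6) has the form required by Lemma 2.

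Suppose one of their frequencies is at distance at least $h$ from the odd integers. Fix $\theta_0\in\mathcal T$. For $r_0\in[0,1]$, let $\bar r(r_0)$ be the maximal norm of the solution from $r_0\theta_0$ at that vertex. This function is continuous, because attraction is uniform on compact subsets of the region of attraction.

Since $\bar r(0)=0$ and $\bar r(1)\ge1$, some solution has maximal norm exactly one. Its direction stays in $\mathcal T$. Lemma 2(ii), applied when this maximum is attained, gives a later norm greater than one, a contradiction.

All frequencies are therefore within $h$ of odd integers. This yields (17) with $s=s_\star$, which is impossible. Nesting excludes larger $s$, and undecidability follows as in Corollary 1(i). ∎

## IV. Examples

### A. Example 1: A transcendental margin

Take $s_\star=\pi$ in Theorem 1. The resulting rational family admits a saturated unit-vector gain exactly for $s<\pi$. No rational family without saturation has this margin. The law in Theorem 1(c) stabilizes the same plants for every $s$ within the same actuator limits, so the threshold comes from the form of the controller.

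### B. Example 2: Uncertain actuator effectiveness

Structured uncertainty can be much easier. The underwater vehicle in [1] has $B=B_0\,\mathrm{diag}(\alpha_1,\dots,\alpha_m)$, with $B_0$ of full row rank and each $\alpha_\ell$ in a compact positive interval. For $K=-B_0^\top$,
$$\frac{d\|\sigma\|}{dt}=-\sum_\ell\alpha_\ell\,(B_0^\top\theta)_{(\ell)}\,\mathrm{sat}\big((B_0^\top\theta)_{(\ell)}\big),$$
which has a negative upper bound on $\mathbb S$. Problem 1 is always solvable in this class.

## V. Conclusion

Actuator saturation turns robust unit-vector gain design for polytopic plants from a decidable problem into an undecidable one. A search will find a gain whenever one exists, but no algorithm can always certify that none exists. Robust stabilization of the unit ball by saturated linear feedback is undecidable as well.

The constructed plants are large and have more inputs than states. The proof does not settle square plants, small dimensions, or Problem 2 for a single known plant.
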